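\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}

\title{The wavelength limit for nonlocal gradient descent\\ under globally defined oscillating noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how accurately a smooth, strongly convex function can be minimized when it is perturbed by a bounded noise whose Fourier spectrum avoids a symmetric convex set $\Omega\subset\R^d$. For every such set, the best accuracy of any method is expressed, up to universal constants, through a Bohr--Favard constant of $\Omega$. We prove that this constant is comparable to the first Dirichlet eigenvalue $\Lambda$ of $\Omega$. The comparison holds with universal constants when $\Omega$ is unconditional or isotropic, and within $\log^2 d$ in general. In the first two cases, under large noise, the minimizer can be located to within order $\sqrt{\kappa\Lambda}$ and no better, where $\kappa$ is the condition number. A nonlocal gradient descent with a band-limited kernel reaches this radius whatever the noise amplitude, and its number of evaluations is optimal up to a factor $\kappa$. We also show that, below $2^{d-1}$ evaluations, no quadrature improves on the Monte Carlo dependence on the amplitude, even for analytic band-pass noise.
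\end{abstract}

\section{Introduction}
Consider the problem
\begin{equation}
\min_{x\in\R^d}\phi(x),
\end{equation}
where $\phi$ is $L$-smooth and $\tau$-strongly convex, and only the values of $F=\phi+\epsilon$ can be computed. The noise $\epsilon$ is a fixed oscillating function. Its amplitude $A$ may be large enough to create local minima far from the minimizer $x^*$ of $\phi$.

Tran, Du and Zhang \cite{TDZ} showed that the accuracy in this problem can be governed by the wavelength of the noise instead of its amplitude. They analyzed the directional Gaussian smoothing (DGS) gradient of \cite{ZTLZ}, which filters $F$ along $d$ orthogonal lines by quadrature. If the noise has no frequency below $\alpha$ along each of these lines, their iterates reach a radius of order $\kappa\sqrt d/\alpha$, up to logarithms, where $\kappa=L/\tau$. They argued informally that the wavelength is a barrier, which they called the \emph{wavelength limit}. They asked for a theory in which the noise is characterized globally rather than line by line. They also raised the questions of an unknown wavelength and of smoothing on subspaces.

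This paper gives such a theory. We assume only that $|\epsilon|\le A$ and that the Fourier transform of $\epsilon$ vanishes on a symmetric convex set $\Omega$. Let $\mathcal R$ be the smallest worst-case distance to $x^*$ that any method can achieve, with unlimited access to $F$. Our main result, Theorem \ref{thm:limit}, gives
\begin{equation}\label{eq:main}
\mathcal R\asymp\sqrt{\frac{\min\{A,\;L\Lambda\}}{\tau}},
\end{equation}
where $\Lambda$ is the first Dirichlet eigenvalue of $\Omega$. The constants are universal if $\Omega$ is unconditional, with arbitrarily different scales in different directions, or if $\Omega$ is isotropic, with arbitrary shape. For the remaining convex sets our lower bound in \eqref{eq:main} loses a factor $\log d$. For all of them, \eqref{eq:main} holds with universal constants once $\Lambda$ is replaced by the constant $J$ in \eqref{eq:J}.

Thus a spectral gap caps the effective amplitude of the noise at $L\Lambda$. For a ball of radius $\alpha$ and large $A$, the limit is $\sqrt\kappa\,d/\alpha$. The $\sqrt d$ dependence of the directional theory is therefore out of reach of every method. For an ellipsoid, the limit is $\sqrt\kappa$ times the \emph{sum} of the wavelengths along the axes.

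We also determine the cost. When $A\ge\tau\rho^2$, a nonlocal gradient descent started within $O(\rho)$ of $x^*$ reaches any radius $\rho\ge8\sqrt{\kappa\Lambda}$ in $O(\kappa d^2A^2/(\tau^2\rho^4))$ evaluations, and a distant start adds a logarithm (Theorem \ref{thm:conv}). This is optimal up to the factor $\kappa$. The factor $A^2$ remains necessary for analytic band-pass noise, unless exponentially many evaluations are made (Theorem \ref{thm:cost}). So the gain from quadrature, on which DGS is built, depends on the directional structure of the noise.

\textbf{Literature review.} Randomized smoothing for derivative-free optimization was developed in \cite{FKM,NS}. For noise known only to be bounded, upper and lower bounds appear in \cite{BCCS,RL,SV}, and the accuracy there deteriorates with the amplitude. Shamir \cite{Shamir} determined the query complexity for independent random noise. The first part of Theorem \ref{thm:cost} transfers a lower bound of his type to deterministic noise with a spectral gap. The closest work to ours is \cite{TDZ}, which proves upper bounds for directional models.

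Our kernel is classical. It is due to Bohman \cite{Bohman} on the line. In higher dimensions, Yudin \cite{Yudin} built it from a Dirichlet eigenfunction to prove Jackson inequalities; see also \cite{EGR}. H\"ormander and Bernhardsson \cite{HB} studied the first-order Bohr inequality for a ball. We claim no novelty for the bound $J\le2\Lambda$, or for the order of such constants on balls and cubes. The main new analytic step is the dimension-free lower bound of Proposition \ref{prop:key}, which handles all scales of $\Omega$ at once. It rests on a superoscillation in the sense of Berry \cite{Berry}. Our bound on quadrature starts from an inequality of Vyb\'iral \cite{Vybiral}.

\textbf{Paper organization.} Section \ref{sec:alg} gives the assumptions and the algorithm. Section \ref{sec:noise} bounds the part of the noise that can be mistaken for the objective. Section \ref{sec:conv} proves the main theorems. Section \ref{sec:ex} works out examples, and Section \ref{sec:end} lists what remains open.

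\section{The band-limited smoothing algorithm}\label{sec:alg}
Throughout, $d\ge2$, $\|\cdot\|$ is the Euclidean norm, and $B_R$ is the open ball of radius $R$ about the origin. The letters $c,C$ denote positive universal constants, and $\asymp$ means equality up to such constants. We write $\widehat f(\omega)=\int f(x)e^{-i\omega\cdot x}dx$.

\begin{assumption}[Objective]\label{as:phi}
The function $\phi$ is $\tau$-strongly convex and has an $L$-Lipschitz gradient, with $\kappa=L/\tau\ge2$.
\end{assumption}

A \emph{gap} is a nonempty, bounded, open, convex set $\Omega=-\Omega$. A bounded continuous function $h$ \emph{avoids} $\Omega$ if the distribution $\widehat h$ vanishes on $\Omega$. Equivalently, $\int h\varphi=0$ for every $\varphi\in L^1$ such that $\widehat\varphi$ has compact support in $\Omega$.

\begin{assumption}[Noise]\label{as:eps}
The function $\epsilon:\R^d\to[-A,A]$ is continuous and avoids the gap $\Omega$.
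\end{assumption}

The first Dirichlet eigenvalue is
\[
\Lambda=\Lambda(\Omega)=\min\{\|\nabla u\|_{L^2}^2:\ u\in H^1_0(\Omega),\ \|u\|_{L^2}=1\}.
\]

\subsection{The nonlocal gradient}
Choose a real $u\in H_0^1(\Omega/2)$ with $\|u\|_{L^2}=1$, extended by zero, and put $K=(2\pi)^{-d}|\widehat u|^2$. By Plancherel's theorem, $K$ is an even probability density, and a random vector $X$ with this density satisfies
\begin{equation}\label{eq:s}
s^2:=\E\|X\|^2=\|\nabla u\|_{L^2}^2 .
\end{equation}
The first eigenfunction of $\Omega/2$ gives $s^2=4\Lambda$. Shrinking its support by a dilation gives any larger $s$. Let $G$ be an independent standard Gaussian vector and let $\sigma=s/\sqrt d$. The nonlocal gradient of $F$ is the gradient of $x\mapsto\E F(x+X+\sigma G)$.

\subsection{Gradient descent scheme}
We estimate the nonlocal gradient from two evaluations,
\begin{equation}\label{eq:g}
g(x)=\frac{F(x+X+\sigma G)-F(x+X-\sigma G)}{2\sigma}\,G,
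\end{equation}
and iterate with a fixed step size $\lambda$ and fresh samples:
\begin{equation}\label{alg}
x_{t+1}=x_t-\lambda g(x_t).
\end{equation}
Cost is measured in evaluations of $F$. Sampling $X$ uses none, and Section \ref{sec:ex} gives an explicit $X$ for unconditional gaps.

\section{The noise model and bounds on the hidden part of the noise}\label{sec:noise}
A noise with small curvature can be absorbed into $\phi$ without changing $F$. The largest possible size of such a noise is measured by the Bohr--Favard constant
\begin{equation}\label{eq:J}
J=J(\Omega)=\sup\{\|h\|_\infty:\ h:\R^d\to\R\text{ avoids }\Omega,\ \nabla h\text{ is 1-Lipschitz}\}.
\end{equation}
By scaling, $J(a\Omega)=a^{-2}J(\Omega)$, and the same holds for $\Lambda$.

\subsection{Upper bound}
\begin{proposition}\label{prop:up}
If $h$ avoids $\Omega$, then $\E h(x+X)=0$ for all $x$. Consequently $J\le2\Lambda$.
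\end{proposition}
\begin{proof}
Take $u_n\in C_c^\infty(\Omega/2)$ tending to $u$ in $L^2$. The Fourier transform of $|\widehat u_n|^2$ has compact support in $\Omega/2-\Omega/2=\Omega$, so $h*|\widehat u_n|^2=0$. Since $|\widehat u_n|^2\to|\widehat u|^2$ in $L^1$, the first claim follows. If $\nabla h$ is 1-Lipschitz, then $\E X=0$ gives
\[
|h(x)|=|\E h(x+X)-h(x)|\le s^2/2.
\]
Now take $s^2=4\Lambda$.
\end{proof}

\subsection{Lower bounds}
When $\Omega$ has a single scale, its volume gives a good bound.

\begin{proposition}\label{prop:vol}
We have $J\ge c\,d\,|\Omega|^{-2/d}$.
\end{proposition}
\begin{proof}
Choose $R$ with $(2\pi)^{-d}|\Omega||B_R|=1/2$, so that $R\ge c\sqrt d\,|\Omega|^{-1/d}$. Let $f$ be a smooth radial function supported in $B_R$, with $0\le f\le1=f(0)$ and $\|\nabla^2f\|\le C/R^2$ in operator norm. Put
\[
f_0(x)=(2\pi)^{-d}\int_\Omega\widehat f(\omega)e^{i\omega\cdot x}d\omega.
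\]
Then $|f_0|\le(2\pi)^{-d}|\Omega|\|f\|_{L^1}\le1/2$. The same estimate applied to $\partial_v^2f$ gives $|\partial_v^2f_0|\le C/R^2$ for unit vectors $v$. So $f-f_0$ avoids $\Omega$, is at least $1/2$ at the origin, and has Hessian bounded by $C/R^2$.
\end{proof}

For an ellipsoid, this bound sees only the geometric mean of the wavelengths, whereas $\Lambda$ depends on their arithmetic mean. The next construction adds up the contributions of all scales. Write $\|y\|_*=\sup_{\omega\in\Omega}\omega\cdot y$.

\begin{proposition}\label{prop:key}
Let $\xi_1,\dots,\xi_d$ be orthonormal, let $w_1,\dots,w_d>0$, and let $U_1,\dots,U_d$ be independent and uniform on $[-1,1]$. If $Y=\sum_jw_jU_j\xi_j$ satisfies $\E\|Y\|_*\le1$, then
\[
J\ge c\,S,\qquad\text{where}\quad S=\Big(\sum_jw_j^{2/3}\Big)^3.
\]
\end{proposition}
\begin{proof}
Use the coordinates $x_j=x\cdot\xi_j$. Set $\theta_j=w_j^{2/3}/S^{1/3}$ and $a_j=\theta_j/w_j$. Then
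\begin{equation}\label{eq:theta}
\sum_j\theta_j=1,\qquad \theta_ja_j^2=1/S,\qquad a_jY_j=\theta_jU_j.
\end{equation}
Let $\beta=1/20$. Fix a real Schwartz function $k$ on $\R$ with $\int k=1$ and $\widehat k(\mu)=0$ for $|\mu|\ge\beta/2$. Define the universal constant $\theta_0$ by $6\theta_0\int t^2|k(t)|dt=1/2$.

Suppose first that some $\theta_j\ge\theta_0$. Jensen's inequality gives $\frac12w_j\|\xi_j\|_*\le1$, so $2\xi_j/w_j\notin\Omega$. The function $\frac14w_j^2\cos(2x_j/w_j)$ then shows $J\ge w_j^2/4\ge\theta_0^3S/4$. From now on, assume that all $\theta_j<\theta_0$.

For real $z,v,t$, define
\begin{align*}
q(z,v)&=-(1-e^{iz})(1-\cos v)+\beta\big(\tfrac32-2e^{iz}+\tfrac12e^{2iz}\big),\\
Q_t(x)&=\sum_jq(t\theta_j,a_jx_j).
\end{align*}
The event $\mathcal E=\{\|Y\|_*\le2\}$ has probability at least $1/2$. Put
\[
H_t(x)=e^{i\beta t}\,\E\big[e^{Q_t(x-tY)}\,\big|\,\mathcal E\big],\qquad
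h(x)=\operatorname{Re}\int k(t)H_t(x)\,dt.
\]
We check the spectrum of $h$, its Hessian, and its value at the origin.

\emph{Spectrum.} The function $Q_t(x)$ is a trigonometric polynomial in $(t,x)$ whose frequencies in $t$ are nonnegative. Expanding the exponential gives
\[
e^{Q_t(x)}=\sum_{\mu\ge0,\ \omega}c_{\mu,\omega}e^{i\mu t+i\omega\cdot x},\qquad\sum|c_{\mu,\omega}|<\infty .
\]
In $H_t(x)$, the term $(\mu,\omega)$ has frequency $\beta+\mu-\omega\cdot Y$ in $t$. If $\omega\in\frac\beta4\Omega$, this is at least $\beta/2$ on $\mathcal E$, so integration against $k$ removes the term. Hence $h$ is bounded and avoids $\frac\beta4\Omega$.

\emph{Hessian.} We claim that
\begin{equation}\label{eq:contr}
\E\big|e^{q(z,v-zU_1)}\big|\le1\qquad\text{for all }z,v\in\R.
\end{equation}
Let $b=1-\cos z$ and $\zeta=b(1-\cos(v-zU_1))\in[0,4]$. Then $\operatorname{Re}q(z,v-zU_1)=-\zeta+\beta b^2$. Since $|\sin z/z|\le|\cos(z/2)|\le1-b/4$,
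\[
\E\zeta=b\Big(1-\cos v\,\frac{\sin z}z\Big)\ge\frac{b^2}4 .
\]
On $[0,4]$ we have $e^{-\zeta}\le1-\zeta/5$. Thus $\E e^{-\zeta}\le e^{-b^2/20}$, which is \eqref{eq:contr}. By independence and \eqref{eq:theta}, it follows that
\begin{equation}\label{eq:two}
\E\big[|e^{Q_t(x-tY)}|\,\big|\,\mathcal E\big]\le2\qquad\text{for all }t,x.
\end{equation}
The first two derivatives of $q$ in $v$ are bounded by $|z|$. Therefore $\|\nabla Q_t\|^2\le t^2\sum_j\theta_j^2a_j^2=t^2/S$, and $\nabla^2Q_t$ is diagonal with entries bounded by $|t|\theta_ja_j^2=|t|/S$. With \eqref{eq:two}, this gives
\[
\|\nabla^2h\|\le\frac2S\int(t^2+|t|)|k(t)|\,dt\le\frac CS.
\]

\emph{Value at the origin.} The function $\frac32-2e^{iz}+\frac12e^{2iz}$ vanishes at $0$, has derivative $-i$ there, and has second derivative bounded by $4$. Hence
\[
|q(z,-zU_j)+i\beta z|\le z^2+2\beta z^2\le2z^2.
\]
Summing over $j$ gives $|Q_t(-tY)+i\beta t|\le2\theta_0t^2$. Thus $e^{Q_t(-tY)}$ imitates the negative frequency $-\beta$ near $t=0$. By \eqref{eq:two},
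\[
|H_t(0)-1|\le\min\{3,\ e^{2\theta_0t^2}-1\}\le6\theta_0t^2 .
\]
The choice of $\theta_0$ gives $h(0)\ge1/2$. We conclude that $J(\frac\beta4\Omega)\ge cS$, and scaling finishes the proof.
\end{proof}

\subsection{Comparison with the Dirichlet eigenvalue}
We call $\Omega$ \emph{unconditional} if it is invariant under sign changes of the coordinates in some orthonormal basis. We call it \emph{isotropic} if the covariance of the uniform distribution on $\Omega$ is a multiple of the identity. Let $\|\cdot\|_\Omega$ be the norm with open unit ball $\Omega$, and put $\ell(T)=(\E\|TG\|_\Omega^2)^{1/2}$ for a $d\times d$ matrix $T$. Parts (ii) and (iii) below each use one result from convex geometry.

\begin{itemize}
\item (Brazitikos \cite[Theorem 5.7]{Brazitikos}, following the affine reverse Faber--Krahn inequality of Colbrook and Stepaniants \cite{CS}.) If the uniform distribution on $\Omega$ has covariance $v^2I$, then $\Lambda\le Cd/v^2$.
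\item (Pisier's $K$-convexity inequality \cite[Chapters 2 and 3]{Pisier}.) For every matrix $W$,
\begin{equation}\label{eq:pisier}
\E\|WG\|_*\le C\log d\ \sup\{\tr(W^\top T):\ell(T)\le1\}.
\end{equation}
\end{itemize}

\begin{proposition}\label{prop:compare}
\begin{enumerate}
\item[(i)] If $\Omega$ is unconditional, then in the corresponding coordinates
\[
J\asymp\Lambda\asymp S(\Omega):=\min_{b\in\overline\Omega}\ \sum_jb_j^{-2}.
\]
\item[(ii)] If $\Omega$ is isotropic, then $J\asymp\Lambda\asymp d\,|\Omega|^{-2/d}$.
\item[(iii)] For every gap, $c\Lambda/\log^2d\le J\le2\Lambda$.
\end{enumerate}
\end{proposition}
\begin{proof}
Proposition \ref{prop:up} gives $J\le2\Lambda$ in all cases.

(i) Let $b$ be a minimizer with positive coordinates, and write $S=S(\Omega)$. The box $\prod_j(-b_j,b_j)$ lies in $\Omega$, so $\Lambda\le\pi^2S/4$. First-order optimality gives $\sum_jb_j^{-3}\omega_j\le S$ on $\Omega$. By sign invariance, $\sum_jw_j|\omega_j|\le1$ on $\Omega$, where $w_j=b_j^{-3}/S$. So $\|Y\|_*\le1$ in Proposition \ref{prop:key}. Since $(\sum_jw_j^{2/3})^3=S$, we get $J\ge cS$.

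(ii) The Gaussian maximizes entropy at fixed covariance, so $|\Omega|^{2/d}\le2\pi ev^2$. Hence $\Lambda\le Cd|\Omega|^{-2/d}\le CJ$ by Proposition \ref{prop:vol}.

(iii) Let $T$ minimize $\tr((TT^\top)^{-1})$ subject to $\ell(T)\le1$, and let $\Gamma$ be the minimum. Replacing $T$ by $(TT^\top)^{1/2}$, we may assume that it is positive definite, with eigenvalues $t_j$ and eigenvectors $\xi_j$.

We first show that $\Lambda\le27\Gamma$. Jensen's inequality gives $\|Tv\|_\Omega\le\|v\|$, so $\|\omega\|_\Omega\le\sqrt\Gamma\|\omega\|$. Let $p$ be the density of $TG$, and put
\[
f=\sqrt p\,\min\{1,(3-\|\cdot\|_\Omega)_+\}\in H_0^1(3\Omega).
\]
Markov's inequality gives $\int f^2\ge3/4$. Since $\|\nabla\sqrt p\|_{L^2}^2=\Gamma/4$, we have $\|\nabla f\|_{L^2}\le\frac32\sqrt\Gamma$. Thus $\Lambda(3\Omega)\le3\Gamma$, as claimed.

Next, first-order optimality of $T$ gives $\tr(T^{-3}T')\le\Gamma$ whenever $\ell(T')\le1$. By \eqref{eq:pisier}, $\E\|T^{-3}G\|_*\le C\Gamma\log d$. By Jensen's inequality, replacing the coordinates of $G$ in the basis $(\xi_j)$ by their signs multiplies this expectation by at most $\sqrt{\pi/2}$. Replacing the signs by the $U_j$ cannot increase it. So Proposition \ref{prop:key} applies with $w_j=c\,t_j^{-3}/(\Gamma\log d)$. As $\sum_jt_j^{-2}=\Gamma$, it gives $J\ge c\Gamma/\log^2d$.
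\end{proof}

\section{Convergence analysis}\label{sec:conv}
We first find the best accuracy of any method. We then analyze the scheme \eqref{alg} and bound the cost of all methods from below.

\subsection{The wavelength limit}
Define
\[
\mathcal R=\inf_{\widehat x}\ \sup_{\phi,\epsilon}\ \E\|\widehat x(\phi+\epsilon)-x^*\|.
\]
The infimum is over all randomized rules that may use the whole function $F$. The supremum is over Assumptions \ref{as:phi} and \ref{as:eps}. To obtain the sharp dependence on $\kappa$, we need a nearly extremal function in \eqref{eq:J} that leaves one direction free.

\begin{lemma}\label{lem:free}
Let $r$ be the largest radius with $B_r\subset\Omega$. Then $J\ge r^{-2}$. Moreover, there are a unit vector $e$ and a function $h$, constant in the direction $e$, such that $h$ avoids $\Omega/2$, $\nabla h$ is 1-Lipschitz, and $J/80\le\|h\|_\infty\le J$.
\end{lemma}
\begin{proof}
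Take $\omega_0\notin\Omega$ with $\|\omega_0\|=r$. The function $r^{-2}\cos(\omega_0\cdot x)$ shows that $J\ge r^{-2}$. If $J\le8\pi^2r^{-2}$, it also serves as $h$, with $e\perp\omega_0$.

Otherwise, take $h_0$ admissible in \eqref{eq:J} with $h_0(0)\ge J/2$. Write $x=(x',z)\in\R^{d-1}\times\R$. Let $K_1$ be the kernel of Section \ref{sec:alg} for the interval $(-r/2,r/2)$, which has variance $4\pi^2/r^2$. Put
\[
h(x',z)=\int h_0(x',v)K_1(v)\,dv.
\]
Then $\nabla h$ is 1-Lipschitz, $\|h\|_\infty\le J$, and $h(0)\ge J/2-2\pi^2/r^2\ge J/4$.

Let $\varphi\in L^1$ have $\widehat\varphi$ compactly supported in $\Omega/2$. Then $\int h\varphi=\int h_0\varphi_1$, where $\varphi_1(x',v)=K_1(v)\int\varphi(x',z)dz$. The transform $\widehat\varphi(\omega',0)\widehat K_1(\omega_d)$ of $\varphi_1$ has compact support in $\frac12\Omega+\frac12\overline\Omega=\Omega$. So the integral vanishes, and $h$ avoids $\Omega/2$.
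\end{proof}

\begin{theorem}[The wavelength limit]\label{thm:limit}
For every gap $\Omega$ and every $A>0$,
\begin{equation}\label{eq:limit}
c\sqrt{\frac{\min\{A,LJ\}}\tau}\le\mathcal R\le2\sqrt{\frac{\min\{A,LJ\}}\tau}.
\end{equation}
In particular, \eqref{eq:main} holds if $\Omega$ is unconditional or isotropic. For every gap and every $A\ge L\Lambda$,
\[
\frac{c\sqrt{\kappa\Lambda}}{\log d}\le\mathcal R\le C\sqrt{\kappa\Lambda}.
\]
\end{theorem}
\begin{proof}
By Proposition \ref{prop:compare}, it suffices to prove \eqref{eq:limit}.

For the upper bound, choose any admissible decomposition $F=\phi'+\epsilon'$ and return the minimizer $x'$ of $\phi'$. The function $h=\phi-\phi'=\epsilon'-\epsilon$ avoids $\Omega$. Its Hessian lies between $-LI$ and $LI$ almost everywhere. Thus $\|h\|_\infty\le\min\{2A,LJ\}$. Strong convexity of $\phi$ and $\phi'$ gives
\[
\tau\|x'-x^*\|^2\le h(x')-h(x^*)\le2\|h\|_\infty.
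\]

For the lower bound, take $h$ and $e$ from Lemma \ref{lem:free}, and put $m^2=\|h\|_\infty$. After a translation and a change of sign, $h(0)\ge m^2/2$. Write $x=m y+\sqrt\kappa\,m v e$ with $y\perp e$ and $v\in\R$. The function $\tilde h(y)=h(my)/m^2$ is bounded by $1$ and has a 1-Lipschitz gradient. The inequality $\tilde h(y+\nabla\tilde h(y))\ge\tilde h(y)+\frac12\|\nabla\tilde h(y)\|^2$ then gives $\|\nabla\tilde h\|\le2$. With $b=m/(4\sqrt J)\in[\frac1{36},\frac14]$, define
\[
F(x)=Lm^2\big(\tfrac38\|y\|^2+\tfrac34v^2\big),\qquad
p(x)=\frac{Lm^2}{25}\,\tilde h(y)\sin(bv),\qquad \phi_\pm=F\pm p.
\]
The sine shifts the spectrum of $h$ by $b/(\sqrt\kappa\,m)\le r/4$, so $p$ avoids $\Omega/4$. Also $|p|\le LJ$.

In the variables $(y,v)$, the Hessian of $\tilde h(y)\sin(bv)$ has norm at most $2$. Hence $\frac23\nabla^2F\preceq\nabla^2\phi_\pm\preceq\frac43\nabla^2F$. In the variable $x$, the eigenvalues of $\nabla^2F$ are $\frac34L$ and $\frac32\tau$. Since $L\ge2\tau$, both $\phi_\pm$ satisfy Assumption \ref{as:phi}.

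The minimizer of $\phi_\pm$ satisfies
\[
\tfrac34y=\mp\tfrac1{25}\nabla\tilde h(y)\sin(bv),\qquad \tfrac32v=\mp\tfrac b{25}\tilde h(y)\cos(bv).
\]
These equations give $\|y\|\le8/75$ and $|v|\le1$. So $\tilde h(y)\ge1/4$ and $\cos(bv)\ge1/2$, and therefore $\mp v\ge b/300$. The two minimizers are at least $c\sqrt{\kappa J}$ apart.

Finally, replace each function $f$ above by $\delta^2f(x/\delta)$, where $\delta=\min\{1/4,\sqrt{A/(LJ)}\}$. The Hessian bounds are unchanged, and $\pm p$ now satisfy Assumption \ref{as:eps}. The same observation $F=\phi_+-p=\phi_-+p$ is consistent with two minimizers at distance at least $c\delta\sqrt{\kappa J}$. Every rule has expected error at least half of this distance for one of them.
\end{proof}

\subsection{Convergence of the descent scheme}
Let $\bar\phi(x)=\E\phi(x+X+\sigma G)$. This function satisfies Assumption \ref{as:phi}. Denote its minimizer by $\bar x$, and put
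\[
V=23d^2\Big(1+\frac{A^2}{L^2s^4}\Big).
\]

\begin{lemma}\label{lem:moments}
We have $\|\bar x-x^*\|\le\sqrt\kappa\,s$ and, for every $x$,
\[
\E g(x)=\nabla\bar\phi(x),\qquad \E\|g(x)\|^2\le12d\|\nabla\bar\phi(x)\|^2+VL^2s^2.
\]
\end{lemma}
\begin{proof}
The vector $X+\sigma G$ has mean zero and second moment $2s^2$, so $0\le\bar\phi-\phi\le Ls^2$. Strong convexity gives
\[
\tau\|\bar x-x^*\|^2\le\phi(\bar x)-\phi(x^*)+\bar\phi(x^*)-\bar\phi(\bar x)\le Ls^2.
\]
By Proposition \ref{prop:up}, averaging \eqref{eq:g} over $X$ removes $\epsilon$. Gaussian integration by parts then gives the mean of $g$. Next,
\[
\|g(x)\|\le\big(|\nabla\phi(x+X)\cdot G|+\tfrac12L\sigma\|G\|^2+A/\sigma\big)\|G\|.
\]
We use $\E(v\cdot G)^2\|G\|^2=(d+2)\|v\|^2$ and $\E\|G\|^6=d(d+2)(d+4)$. For $d\ge2$ they give
\[
\E\|g(x)\|^2\le6d\,\E\|\nabla\phi(x+X)\|^2+\tfrac92d^2L^2s^2+3d^2A^2/s^2.
\]
With $X'$ an independent copy of $X$,
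\[
\E\|\nabla\phi(x+X)-\nabla\bar\phi(x)\|^2\le L^2\E\|X-X'-\sigma G\|^2=3L^2s^2.
\]
So $\E\|\nabla\phi(x+X)\|^2\le2\|\nabla\bar\phi(x)\|^2+6L^2s^2$, and the claim follows.
\end{proof}

\begin{theorem}[Convergence to the wavelength limit]\label{thm:conv}
Under Assumptions \ref{as:phi} and \ref{as:eps}, run \eqref{alg} with $\lambda=\delta/(VL)$, where $0<\delta\le1$. Then
\begin{equation}\label{eq:rate}
\E\|x_t-\bar x\|^2\le\Big(1-\frac\delta{\kappa V}\Big)^t\|x_0-\bar x\|^2+\delta\kappa s^2.
\end{equation}
In particular, let $\rho\ge8\sqrt{\kappa\Lambda}$, and choose $s=\rho/(4\sqrt\kappa)$ and $\delta=1$. Then $\E\|x_t-x^*\|\le\rho$ as soon as
\begin{equation}\label{eq:N}
t\ge C\kappa d^2\Big(1+\frac{A^2}{\tau^2\rho^4}\Big)\log\Big(2+\frac{\|x_0-x^*\|}\rho\Big).
\end{equation}
\end{theorem}
\begin{proof}
Put $r_t=\|x_t-\bar x\|$ and $D_t=\nabla\bar\phi(x_t)\cdot(x_t-\bar x)$. Strong convexity gives $D_t\ge\tau r_t^2$. Convexity and smoothness give $\|\nabla\bar\phi(x_t)\|^2\le LD_t$. Since $12d\lambda L\le1$, Lemma \ref{lem:moments} yields
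\[
\E[r_{t+1}^2\mid x_t]\le r_t^2-\lambda D_t+\lambda^2VL^2s^2\le(1-\lambda\tau)r_t^2+\lambda^2VL^2s^2.
\]
Iterating proves \eqref{eq:rate}. For $\delta=1$, it follows that
\[
\E\|x_t-x^*\|\le e^{-t/(2\kappa V)}\|x_0-x^*\|+3\sqrt\kappa\,s.
\]
This gives \eqref{eq:N}, because $Ls^2=\tau\rho^2/16$.
\end{proof}

The amplitude affects the step size and the number of steps, but not the radius that is reached. When $A\ge L\Lambda$, the radius $8\sqrt{\kappa\Lambda}$ is optimal up to a constant for unconditional and isotropic gaps, and up to $\log d$ for all gaps.

\begin{remark}[Unknown wavelength]
The wavelength need not be estimated. Suppose that $\epsilon$ avoids $\alpha\Omega_0$, where $\Omega_0$ is known and $\alpha\in[1,2^n]$ is not. Suppose also that a bound on $\|x_0-x^*\|$ is given. We use Lepski's method \cite{Lepski}.

For $j=0,\dots,n$, run \eqref{alg} for the gap $2^j\Omega_0$, with $s_j=2^{1-j}\sqrt{\Lambda(\Omega_0)}$ and $\delta=1/(8n+8)$. Take enough steps that the right side of \eqref{eq:rate} is at most $2\delta\kappa s_j^2$, and call the output $y_j$. Return $y_m$, where $m$ is the largest index such that $\|y_j-y_{j-1}\|\le6\sqrt\kappa\,s_j$ for all $1\le j\le m$.

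Let $j_*=\lfloor\log_2\alpha\rfloor$. By Markov's inequality, with probability at least $3/4$ we have $\|y_j-x^*\|\le2\sqrt\kappa\,s_j$ for all $j\le j_*$. In that case $m\ge j_*$, and summing a geometric series gives
\[
\|y_m-x^*\|\le8\sqrt\kappa\,s_{j_*}\le32\sqrt{\kappa\Lambda(\alpha\Omega_0)}.
\]
\end{remark}

\subsection{Optimality of the cost}
The factor $A^2$ in \eqref{eq:N} comes from Monte Carlo sampling. If the noise also has an upper frequency cutoff, it is analytic, and one might hope to remove this factor by quadrature. The following lemma is the obstruction. Its first step, \eqref{eq:vyb}, is a form of Vyb\'iral's inequality \cite{Vybiral}, for which we include a proof. The second step removes the low frequencies.

\begin{lemma}\label{lem:sparse}
For every $a>0$ there is a symmetric probability measure $\nu$, with a positive density on $D=\{a\le\|\omega\|\le11a\}$, that has the following property. If $N\le2^{d-1}$ and $f(\omega)=\sum_{n=1}^Nc_ne^{i\omega\cdot x_n}$, with any $c_n\in\mathbb C$ and $x_n\in\R^d$, then
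\[
|f(0)|^2\le2N\int_D|f|^2d\nu.
\]
\end{lemma}
\begin{proof}
Take $a=1$, and let $\omega,\omega'$ be independent and uniform on $B_5$. The span of the $N$ exponentials is invariant under translations. Let $(f_j)$ be an orthonormal basis of this span for the law of $\omega$, and let $\Theta=\sum_j|f_j|^2$. Applying Cauchy--Schwarz to $f(\omega_0+\cdot-\omega')$ at the point $\omega'$ gives
\[
|f(\omega_0)|^2\le\Theta(\omega')\,\E_\omega|f(\omega_0+\omega-\omega')|^2.
\]
Take square roots, average over $\omega'$, and apply Cauchy--Schwarz again. Since $\E\Theta(\omega')\le N$,
\begin{equation}\label{eq:vyb}
|f(\omega_0)|^2\le N\int|f(\omega_0+\eta)|^2\mu(d\eta),
\end{equation}
where $\mu$ is the law of $\omega-\omega'$. This law is carried by $B_{10}$ and has density at most $1/|B_5|$.

Integrating \eqref{eq:vyb} over $\omega_0\in B_1$ gives $\int_{B_1}|f|^2\le N5^{-d}\int_{B_{11}}|f|^2$. Since $N\le2^{d-1}$, we can absorb the part of the right side that comes from $B_1$, and obtain $\int_{B_1}|f|^2\le(2/5)^d\int_D|f|^2$. As $|D|\le(11/5)^d|B_5|$ and $22/25<1$,
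\[
\int_{B_1}|f|^2d\mu\le\frac1{|D|}\int_D|f|^2.
\]
Let $\nu$ be the normalized sum of $\mu|_D$ and the uniform probability on $D$. This sum has mass at most $2$, so \eqref{eq:vyb} with $\omega_0=0$ proves the lemma.
\end{proof}

\begin{theorem}[Lower bounds on the cost]\label{thm:cost}
Consider a randomized method that makes at most $N$ adaptive, exact evaluations of $F$. Suppose that it achieves $\E\|\widehat x-x^*\|\le\rho$ for every $\phi$ in Assumption \ref{as:phi} with $\|x^*\|\le160\rho$, and for every noise in a class $\mathcal N$.
\begin{enumerate}
\item[(i)] If $\mathcal N$ is the class of Assumption \ref{as:eps}, for any gap, then
\[
N\ge c\,\frac{d^2A^2}{\tau^2\rho^4}.
\]
\item[(ii)] If $\mathcal N$ consists of the continuous noises with $|\epsilon|\le A$ and spectrum in $\{\alpha\le\|\omega\|\le23\alpha\}$, and if $\rho\ge1/\alpha$, then
\[
N\ge\min\Big\{2^{d-1},\ \frac{cA^2}{\tau^2\rho^4\,d\log(2+\alpha\rho)}\Big\}.
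\]
\end{enumerate}
\end{theorem}
\begin{proof}
We may assume that the method queries exactly $N$ distinct points $x_1,\dots,x_N$.

(i) First run the method on the values $\phi(x_n)+A\zeta_n$, where the $\zeta_n$ are independent with density $\cos^2(\pi z/2)$ on $[-1,1]$. Put $r=32\rho/\sqrt d$. For $\vartheta\in\{-1,1\}^d$, let
\[
\phi_\vartheta(y)=\tau\sum_j\big(\tfrac34y_j^2-\tfrac12\vartheta_jr^2\sin(y_j/r)\big).
\]
The Hessian lies between $\tau I$ and $2\tau I$. The minimizer satisfies $r/4\le\vartheta_jx_j^*\le r/3$, so $\|x^*\|\le11\rho$.

Changing one sign changes $\phi_\vartheta/A$ by at most $a=\tau r^2/A$. The square root of the noise density has a derivative of $L^2$ norm $\pi/2$. So the conditional laws of each answer have Hellinger affinity at least $1-\pi^2a^2/8$. The two transcripts then have affinity at least $1-N\pi^2a^2/8$, and total variation distance at most $\pi a\sqrt N/2$.

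Suppose that $N\le(\pi a)^{-2}$. By Assouad's lemma \cite[Chapter 2]{Tsybakov}, there is a $\vartheta$ for which $\widehat x$ has on average at least $d/4$ coordinates of the wrong sign. With $k$ wrong signs the error is at least $r\sqrt k/4\ge8\rho k/d$. Hence
\begin{equation}\label{eq:iid}
\E\min\{\|\widehat x-x^*\|,8\rho\}\ge2\rho.
\end{equation}

We now imitate the independent noise by a random member of $\mathcal N$. Take independent $\zeta_1,\dots,\zeta_P$ as above, and extend them to all integer indices by $\zeta_{j+P}=-\zeta_j$. Let $\eta:\R\to[0,1]$ be continuous, supported in $[0,1]$, and equal to $1$ on $[1/P,1-1/P]$. Let $v$ be uniform on the unit sphere and $v_0$ uniform on $[0,2P]$. Put
\[
\epsilon(x)=A\sum_{j\in\mathbb Z}\zeta_j\,\eta(Mv\cdot x+v_0-j).
\]
Its frequencies are odd multiples of $\pi Mv/P$, so it avoids $\Omega$ for large $M$.

Call a transcript good if the numbers $Mv\cdot x_n+v_0$ have fractional parts in $[1/P,1-1/P]$ and integer parts that are distinct modulo $P$. Given $(v,v_0)$, the two experiments have the same law on good transcripts. In the first experiment, the queries are independent of $(v,v_0)$. For $n\ne n'$, the variable $v\cdot(x_n-x_{n'})$ has a density, so $Mv\cdot(x_n-x_{n'})$ becomes uniform modulo $P$ as $M\to\infty$. The probability of a bad transcript therefore has upper limit at most $(2N+N^2)/P$.

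Choosing $P$ and then $M$ large makes the two experiments arbitrarily close in total variation. Then \eqref{eq:iid} contradicts the guarantee of the method. Thus $N>(\pi a)^{-2}$, which proves (i).

(ii) Assume that $N\le2^{d-1}$. Put $r=40\rho$ and $\chi(x)=\sin(\|x\|/r)/(\|x\|/r)$. By the Paley--Wiener theorem, $\chi$ has spectrum in $\overline B_{1/r}$. Also $|\chi|\le\min\{1,r/\|x\|\}$ and $\|\nabla^2\chi\|\le1/(3r^2)$. Fix $z$ with $\|z\|=\pi r$, and let
\[
\phi_\pm(x)=\tfrac34\tau\|x-z\|^2\pm\tau r^2\chi(x).
\]
The Hessians lie between $\tau I$ and $2\tau I$, and $\|\nabla\phi_\pm(z)\|=\tau r/\pi$. So the minimizers satisfy $r/(2\pi)\le\|x_\pm^*-z\|\le r/\pi$, and in particular $\|x_\pm^*\|\le160\rho$. Since $\nabla\phi_+(x^*_-)=3\tau(x^*_--z)$, we get $\|x_+^*-x_-^*\|\ge3r/(4\pi)>8\rho$.

Let $Z$ be the centered stationary Gaussian field whose spectral measure is the $\nu$ of Lemma \ref{lem:sparse} with $a=2\alpha$. It has variance $1$, and $\E|Z(x)-Z(y)|^2\le(22\alpha)^2\|x-y\|^2$. Dudley's entropy bound gives $\E\sup_{B_R}|Z|\le C\sqrt{d\log(2+\alpha R)}$. Summing over dyadic shells and using the decay of $\chi$, we find
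\[
\E\sup_{\R^d}|\chi Z|\le C\sqrt{d\log(2+\alpha\rho)}.
\]
Set $\epsilon=b\chi Z$ with $b=cA/\sqrt{d\log(2+\alpha\rho)}$. Its spectrum lies within $1/r\le\alpha$ of the support of $\nu$. For small $c$, it follows that $\epsilon\in\mathcal N$ with probability at least $9/10$.

On this event, the method has error at most $4\rho$ with probability at least $3/4$, and such an output identifies the sign. So the laws of the transcript under the two signs have total variation distance at least $2\cdot\frac9{10}\cdot\frac34-1>1/3$.

Each value $F(x)$ is a known function of $Z(x)\pm m$, where $m=\tau r^2/b$. We may give the method these latter values instead. Let $\Sigma$ be the matrix of the covariance function of $Z$ at the queried points. It is invertible because $\nu$ has a density.

Given the past, each answer is Gaussian with the same variance under both signs. The conditional means differ by $2m$ times the error in predicting the constant function $1$ with the Gaussian regression weights. By the chain rule and the Cholesky factorization of $\Sigma$, the Kullback--Leibler divergence of the transcripts is $2m^2\E[\mathbf 1^\top\Sigma^{-1}\mathbf 1]$. For any set of queries, Lemma \ref{lem:sparse} gives
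\[
\mathbf 1^\top\Sigma^{-1}\mathbf 1=\sup_{(c_n)\ne0}\frac{(\sum_nc_n)^2}{\int|\sum_nc_ne^{i\omega\cdot x_n}|^2\nu(d\omega)}\le2N.
\]
Pinsker's inequality yields $4m^2N\ge2/9$, which proves (ii).
\end{proof}

For $A\ge\tau\rho^2$ and $\rho\ge8\sqrt{\kappa\Lambda}$, part (i) matches \eqref{eq:N}, with $x_0=0$, up to a factor $C\kappa$.

\section{Examples}\label{sec:ex}
For an unconditional gap, a kernel of optimal order is a product of one-dimensional filters. Let $b$ attain $S(\Omega)$, and take $u$ to be the first eigenfunction of the box $\prod_j(-b_j/2,b_j/2)$. Then $s^2=\pi^2S(\Omega)$, and the variables $b_jX_j$ are independent with Bohman's density $4\pi\cos^2(z/2)/(\pi^2-z^2)^2$.

Computing $S(\Omega)$ by H\"older's inequality gives the following limits for $A\ge L\Lambda$.
\begin{center}
\begin{tabular}{ll}
\hline
Gap $\Omega$ & Order of $\mathcal R$\\
\hline
Ball of radius $\alpha$ & $\sqrt\kappa\,d/\alpha$\\
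Ellipsoid with semi-axes $\alpha_1,\dots,\alpha_d$ & $\sqrt\kappa\,\sum_j1/\alpha_j$\\
$\ell_p$ ball of radius $\alpha$, $1\le p\le\infty$ & $\sqrt\kappa\,d^{1/2+1/p}/\alpha$\\
Product of balls with dimensions $d_j$ and radii $\alpha_j$ & $\sqrt\kappa\,\big(\sum_jd_j^2/\alpha_j^2\big)^{1/2}$\\
\hline
\end{tabular}
\end{center}

\textbf{From directional to global noise.} Suppose that the restriction of $\epsilon$ to every translate of one $k$-dimensional subspace has no frequency below $\alpha$. Then $\epsilon$ avoids every ellipsoid with $k$ semi-axes $\alpha$ in that subspace, however long the other axes are. So \eqref{alg} reaches the radius $C\sqrt\kappa\,k/\alpha$. The case $k=d$ is the global model. The case $k=1$ contains the bounded noises in the band-limited model of \cite{TDZ}, and improves the radius there from $\kappa\sqrt d/\alpha$ to $\sqrt\kappa/\alpha$.

\textbf{DGS under global noise.} Let $\phi(x)=\frac12\|x\|^2$ and $\epsilon(x)=A\cos(\alpha x_1)\cos(2x_2/\sqrt A)$. This noise avoids $B_\alpha$. Take the exact DGS gradient in the coordinate directions, with radius $\sigma$. On the $x_2$ axis, only its second component can be nonzero. That component vanishes when $z=2x_2/\sqrt A$ solves
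\[
z=4e^{-2\sigma^2/A}\sin z.
\]
For $A\ge4\sigma^2$ there is a root in $(\pi/2,\pi)$. So, for any fixed $\sigma$, DGS descent has a fixed point at distance of order $\sqrt A$ from $x^*$. The radius reached by \eqref{alg} stays bounded as $A\to\infty$.

\section{Conclusion}\label{sec:end}
We have given the wavelength limit of \cite{TDZ} a precise form for globally defined noise. It is set by the first Dirichlet eigenvalue of the spectral gap, with universal constants for unconditional and isotropic gaps. A two-point descent with a band-limited kernel attains it. In high dimension, quadrature cannot remove the quadratic dependence of the cost on the amplitude.

Three questions remain. First, we do not know whether $J\asymp\Lambda$ for every gap. The logarithm enters our proof only through \eqref{eq:pisier}. Second, a factor $\kappa$ separates our bounds on the cost, and for band-pass noise the power of $d$ is also undetermined. Third, when $A$ is much smaller than $L\Lambda$, Theorem \ref{thm:limit} gives the best accuracy, but we do not claim that it can be reached with polynomially many evaluations.

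\end{document}
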